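\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Nearly optimal high-probability complexity and derandomization\\ for nonconvex minimization with inexact evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of approximate second-order points from inexact gradients and Hessians, with no function values, in the model of Li and Wright. Their method orients each negative curvature step by a fair coin. We bias the coin using gradient estimates kept at several length scales. Under the same oracle assumptions, our algorithm improves both the leading term and the failure-probability term of their high-probability bound. When the curvature tolerance is well below the square root of the gradient tolerance, we prove a lower bound for all randomized algorithms that matches ours up to a power of $\log\log(1/\delta)$, where $\delta$ is the failure probability. We also determine when the coin is needed. If the Hessians are more accurate by one logarithmic factor, our algorithm is deterministic and keeps its complexity. At the original accuracy, every deterministic algorithm needs $\exp(\epsg^{-\Omega(1)})$ evaluations.
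\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ have an $M$-Lipschitz Hessian, and let $f(x_0)-\inf f\le\Delta$. Our goal is an \emph{$(\epsg,\epsH)$-approximate second-order point}, meaning a point $x$ with
\[
\|\nabla f(x)\|\le\epsg,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsH .
\]
As in \cite{LW}, both tolerances may be exceeded by a factor $4/3$. We call such a point \emph{acceptable}. Function values are unavailable. A gradient estimate $g$ may be wrong by $\frac13\max\{\epsg,\|g\|\}$, and a Hessian estimate by $\eta\epsH$, where $\eta\le2/9$.

The difficulty is measured by the ratio
\[
\rho:=M\epsg/\epsH^2 .
\]
A negative curvature step of length $\epsH/M$ gains about $\epsH^3/M^2$, while the gradient error can cost about $\rho$ times as much. For large $\rho$, the estimate $g$ therefore does not tell us which sense of the step is downhill. Li and Wright choose the sense uniformly at random. Their main result \cite[Theorem~2.11]{LW} concerns $\eta=2/9$ and an $L$-Lipschitz gradient, with $L\ge\epsH$. With its best stepsize, it gives termination with probability $1-\delta$ within
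\begin{equation}\label{eq:LW}
O\left(\Delta\max\left\{\frac{L}{\epsg^2},\frac{M^2}{\epsH^3}\right\}\right)
+\tilde O\left(\Big(\rho^2+\frac{\rho L}{\epsH}\Big)\log\frac e\delta\right)
\end{equation}
iterations.

In Section~\ref{sec:upper} we replace \eqref{eq:LW} by a bound of
\begin{equation}\label{eq:main}
O\left(\Delta\max\left\{\frac{\epsH}{\epsg^2},\frac{M^2}{\epsH^3}\right\}
+\log\Big(2+\frac{\|\nabla f(x_0)\|}{\epsg}\Big)+\rho^2+e^{-c/\eta}\rho^2\log\frac1\delta\right)
\end{equation}
oracle calls, where $c>0$ is an absolute constant. When $\eta\le c/\log(2+\rho)$, the algorithm is deterministic and the last term is absent.

In Section~\ref{sec:lower} we show that, for large $\rho$, the first term is optimal and the last is optimal up to a factor $(\log\log(1/\delta))^{O(1/\eta)}$. It follows that no efficient deterministic method exists at any fixed $\eta>0$. Section~\ref{sec:compare} compares the bounds and states their limitations.

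\subsection{Prior Work}

\paragraph{Approximate second-order points.}
With exact derivatives, cubic regularization needs $O(\max\{\epsg^{-3/2},\epsH^{-3}\})$ iterations \cite{NP,CGT}.

\paragraph{Inexact derivatives.}
The rate $\epsg^{-3/2}$ is retained in \cite{Tri,Yao} when $\epsH$ is of order $\sqrt{M\epsg}$, that is, when $\rho$ is bounded. Later methods that avoid function values include \cite{GJT} and the regularized Newton method of \cite{Zhu}, which is designed to decrease $f$ at every step. Adil et al.\ \cite{ABSZ} combine inexact Hessians with exact gradients to find first-order points. Random senses were used for stochastic problems in \cite{Arj}, and for general inexact oracles in \cite{LW}, the work closest to ours. Berahas, Bollapragada and Dong \cite{BBD} prove high-probability bounds of order $\max\{\epsg^{-2},\epsH^{-3}\}$ for probabilistic oracles, but they select the sense by comparing function estimates.

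\paragraph{Lower bounds.}
Chains that reveal one coordinate per call, hidden by a random embedding, are a standard tool \cite{CDHS}. They were adapted to second-order points in \cite{Arj}, and the $\epsH^{-3}$ part of our lower bound is essentially known from there. Determinism is known to be costly for nonsmooth objectives \cite{Kor} and for methods restricted to Hessian-vector products \cite{DJSB}. Our objective is smooth and our oracle returns a whole matrix, so the obstruction is a different one.

\paragraph{Borrowed tools.}
Updating a gradient estimate by integrating Hessian estimates comes from \cite{Arj}. Nested reference points are used for variance reduction in \cite{ZXG}. Choosing or biasing signs to keep a vector sum short is an idea from discrepancy theory \cite{Spe,ALS}. Our steps for large gradients are of Levenberg--Marquardt type. The lower bound uses the heavy and light edges of Sleator and Tarjan \cite{ST}.

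\subsection{Notation}

Norms are Euclidean for vectors and operator norms otherwise. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms of the problem parameters. Auxiliary symbols are local to the section that defines them.

\section{An algorithm with a biased coin}\label{sec:upper}

We first give the assumptions and the algorithm and estimate the progress of one step. The main theorem follows in Section~\ref{sec:hp}.

\subsection{Algorithm and Assumptions}

\begin{assump}\label{as:f}
The Hessian of $f$ is $M$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assump}

\begin{assump}\label{as:o}
For a known $\eta\in(0,2/9]$, a call at $x$ returns a vector $g(x)$ and a symmetric matrix $H(x)$ with
\[
\|g(x)-\nabla f(x)\|\le\tfrac13\max\{\epsg,\|g(x)\|\},\qquad \|H(x)-\nabla^2f(x)\|\le\eta\epsH .
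\]
The errors may depend arbitrarily on the past, but not on future coin tosses.
\end{assump}

The case $\eta=2/9$ is \cite[Assumption~2.3]{LW}. We count oracle calls and treat linear algebra as exact. In the algorithm and in the proofs of this section we replace $f$ by $M^2\epsH^{-3}f(\epsH x/M)$. Then
\[
M=\epsH=1,\qquad \epsg=\rho .
\]

The parameters are
\[
\zeta=2^{-10}\min\{1,\rho^2\},\quad \mu=2^{-18},\quad
J=\max\Big\{0,\Big\lfloor\log_2\frac{\rho}{96\mu}\Big\rfloor\Big\},\quad K=\Big\lfloor\frac{\mu}{8\eta}\Big\rfloor .
\]
There are \emph{levels} $j=0,\dots,J$. Level $j$ is \emph{controlled} if $j>J-K$. Put
\[
\mu_j=\max\big\{\mu2^{-j/2},\ \mu2^{-(J-j)/2},\ 8\eta\,\mathbf 1_{\{j>J-K\}}\big\},\qquad
q_j=\lceil2^{j+3}/\mu_j\rceil,\qquad
W=\sum_{\substack{0\le j<J\\ j\le J-K}}\eta2^{j+1}.
\]
Let $\tilde\mu_j=\mu_j$ for $j<J$, and $\tilde\mu_J=\mu_J+\frac1{32}$. Since $8\eta K\le\mu$ and $\mu_{j+1}\ge\mu_j/\sqrt2$, we have
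\begin{equation}\label{eq:weights}
\mu_j\le\mu=\mu_J,\qquad \sum_j\tilde\mu_j\le8\mu+\frac1{32}\le\frac1{18},\qquad \sum_{i\le j}\mu_i4^i\le2\mu_j4^j .
\end{equation}

Level $j$ stores three vectors. The first is an anchor $a_j$. The second is the sum $z_j$ of the negative curvature steps taken since $a_j$ was placed. The third is an estimate $b_j$ of $\nabla f(a_j)-\nabla f(a_{j+1})$, or of $\nabla f(a_J)$ when $j=J$.

\medskip
\noindent\textbf{Algorithm 1.} For $k=0,1,\dots$, obtain $g_k,H_k$ at $x_k$. Let $\lambda_k=\lambda_{\min}(H_k)$, with unit eigenvector $p_k$. Then set $x_{k+1}=x_k+s_k$ or stop, as follows.
\begin{enumerate}
\item \emph{Large gradient step.} If $\|g_k\|>\rho$, put $\Lambda=\|g_k\|^2/\zeta$. Take $s_k=-\frac1{100}(H_k+\Lambda I)^{-1}g_k$ if $\lambda_k\ge-\Lambda/16$, and $s_k=p_k$ otherwise.
\item \emph{Negative curvature step.} If $\|g_k\|\le\rho$ and $\lambda_k<-1$:
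\begin{enumerate}
\item At the first such step, let $j=J$. At later ones, let $j$ be the largest level with $\|x_k-a_j\|>2^j$, or $j=0$ if there is none.
\item \emph{Reset of order $j$.} Set $a_i=x_k$ and $z_i=b_i=0$ for all $i\le j$. If $j=J$, set $b_J=g_k$. Otherwise use $q_j$ further calls to set
\[
b_j=\frac1{q_j}\sum_{l=0}^{q_j-1}H\Big(a_{j+1}+\frac l{q_j}y\Big)y,\qquad y=x_k-a_{j+1}.
\]
\item Let $v_k=\sum_{i=0}^J(b_i+2\tilde\mu_iz_i)$. If $W=0$, choose $\sigma_k\in\{\pm1\}$ with $\sigma_kv_k^Tp_k\le0$. Otherwise draw $\sigma_k\in\{\pm1\}$ with probability proportional to $\exp(-\beta\sigma_kv_k^Tp_k)$, where $\beta=1/(9W^2)$.
\item Take $s_k=\sigma_kp_k$, and add $s_k$ to every $z_i$.
\end{enumerate}
\item In the remaining case, return $x_k$.
\end{enumerate}

A returned point has $\|\nabla f\|\le\frac43\rho$ and $\lambda_{\min}(\nabla^2f)\ge-1-\eta$, so it is acceptable. We measure progress by
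\[
\Phi(x)=f(x)+\zeta\log\max\{1,\,2\|\nabla f(x)\|/\rho\}\ \ge\ \inf f .
\]

\begin{lemma}\label{lem:step}
A negative curvature step satisfies $\Phi(x_{k+1})-\Phi(x_k)\le\nabla f(x_k)^Ts_k-\frac15$. A large gradient step satisfies
\begin{equation}\label{eq:lg}
\Phi(x_{k+1})-\Phi(x_k)\le-\frac{\zeta}{2400}-\frac{\rho\|s_k\|}{48}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and write $u=\nabla f(x)$, $u^+=\nabla f(x+s)$ and $\gamma=\|g\|$. Taylor's theorem gives
\begin{align}
f(x+s)-f(x)&\le u^Ts+\tfrac12s^THs+\tfrac19\|s\|^2+\tfrac16\|s\|^3,\label{eq:t1}\\
\|u^+-u-Hs\|&\le\tfrac29\|s\|+\tfrac12\|s\|^2.\label{eq:t2}
\end{align}
Suppose that $s=\pm p$ and $\lambda<-1$. Then \eqref{eq:t1} is at most $u^Ts-\frac29|\lambda|$, and $\|u^+-u\|\le2|\lambda|$. The second term of $\Phi$ is $(2\zeta/\rho)$-Lipschitz in $\nabla f$, and $4\zeta/\rho\le2^{-8}$. Hence
\begin{equation}\label{eq:unit}
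\Phi(x+s)-\Phi(x)\le u^Ts-|\lambda|/5 .
\end{equation}
This proves the first assertion.

Now let $\gamma>\rho$. Then $\|u-g\|\le\gamma/3$ and $\Lambda\ge2^{10}\max\{1,\gamma\}$. If $\lambda<-\Lambda/16$, then \eqref{eq:unit} is at most $-11\max\{1,\gamma\}$, which implies \eqref{eq:lg}.

Otherwise put $\theta=1/100$ and $B=H(H+\Lambda I)^{-1}$. The spectrum of $B$ lies in $[-\frac1{15},1]$. Also $Hs=-\theta Bg$ and $s=-\frac\theta\Lambda(I-B)g$. Thus
\[
\|Hs\|\le\theta\gamma,\qquad \|s\|\le2\theta\gamma/\Lambda\le2^{-9}\theta\min\{1,\gamma\},\qquad \gamma\|s\|\le2\theta\zeta .
\]
The right side of \eqref{eq:t2} is at most $\|s\|$. So $\|u^+-u\|\le2\theta\gamma$, and both $\|u\|$ and $\|u^+\|$ exceed $\rho/2$. Using $\|u\|\ge\frac23\gamma$, we get
\begin{align*}
f(x+s)-f(x)&\le u^Ts+\theta\gamma\|s\|\le u^Ts+2\theta^2\zeta,\\
\log\frac{\|u^+\|}{\|u\|}&\le\frac{\|u^+\|^2-\|u\|^2}{2\|u\|^2}\le\frac{u^THs}{\|u\|^2}+\frac{\theta}{256}+\frac92\theta^2 .
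\end{align*}
With $a=\gamma^2/\|u\|^2\in[\frac9{16},\frac94]$ and $E=I+(a-1)B$, the linear terms combine to
\[
u^Ts+\zeta\frac{u^THs}{\|u\|^2}=-\frac\theta\Lambda u^TEg .
\]
The spectrum of $E$ lies in $[\frac{11}{12},\frac94]$ if $a\ge1$, and in $[\frac9{16},\frac98]$ if $a<1$. In both cases $u^TEg\ge(\lambda_{\min}(E)-\frac13\|E\|)\gamma^2\ge\gamma^2/6$. So $\Phi$ decreases by at least
\[
\theta\zeta\Big(\frac16-\frac1{256}-\frac{13}2\theta\Big)\ge\frac{\theta\zeta}{12}\ge\frac{\zeta}{2400}+\frac{\rho\|s\|}{48}.\qedhere
\]
\end{proof}

\subsection{High-probability bound on stopping time}\label{sec:hp}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following hold under Assumptions~\ref{as:f} and~\ref{as:o}.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~1 returns an acceptable point within the number of oracle calls given by \eqref{eq:main}.
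\item[(ii)] If $\eta\le c/\log(2+\rho)$ or $\rho\le c$, then Algorithm~1 is deterministic, and on every run \eqref{eq:main} holds with its last term deleted.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $\delta$ or $\Delta$, and the gradient need not be Lipschitz. The following special case is immediate.

\begin{cor}\label{cor:upper}
If $\rho\ge1$ and $\Delta\ge\epsg^2/\epsH$, then the bound in (i) is
\[
O\left(\frac{M^2\Delta}{\epsH^3}+\log\Big(2+\frac{\|\nabla f(x_0)\|}{\epsg}\Big)+e^{-c/\eta}\rho^2\log\frac1\delta\right).
\]
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:step}, we must control the sum of $\nabla f(x_k)^Ts_k$ over negative curvature steps. We begin by splitting the error of the stored estimates.

An \emph{epoch of level $j$} consists of the negative curvature steps from one reset of order at least $j$ up to, but not including, the next such reset. During an epoch, $a_j$, $b_j$ and all higher anchors are constant. For $j<J$ we can write
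\[
\nabla f(a_j)-\nabla f(a_{j+1})=b_j+e_j+w_j,\qquad \|e_j\|\le\tfrac12\mu_j2^j,
\]
where $e_j$ and $w_j$ are constant in the epoch, $w_j=0$ on controlled levels, and $\|w_j\|\le\eta2^{j+1}$ on the others.

Indeed, if the epoch began with a reset of order greater than $j$, then $a_j=a_{j+1}$ and all terms vanish. If the order was $j$, then $\|y\|\le2^{j+1}$ by the maximality of $j$. The quadrature error is at most $\|y\|^2/(2q_j)\le\mu_j2^j/4$, and we put it in $e_j$. The oracle error is at most $\eta2^{j+1}$. On a controlled level this is at most $\mu_j2^j/4$, and we add it to $e_j$. On the other levels we call it $w_j$.

At the top level put $e_J=\nabla f(a_J)-b_J$ and $w_J=0$. Then $\|e_J\|\le\rho/3<64\mu2^J$. Since $a_0=x_k$ after every reset, telescoping gives
\begin{equation}\label{eq:split}
\nabla f(x_k)=v_k+\bar w_k+\sum_{j=0}^J(e_j-2\tilde\mu_jz_j),\qquad \bar w_k:=\sum_jw_j,\quad\|\bar w_k\|\le W .
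\end{equation}
All these vectors are determined before $\sigma_k$ is chosen.

Consider the first $t$ steps. Let $N_t$ be the set of negative curvature steps among them, and let $G_t$ be the total length of the others. Let $X_t$ be the sum of $\mu_j4^j$ over their resets, excluding the first reset, where $j$ is the order of the reset. Finally let $S_t=\sum_{k\in N_t}(v_k+\bar w_k)^Ts_k$.

\begin{claim}\label{cl:path}
For every sequence of signs,
\[
\sum_{k\in N_t}\nabla f(x_k)^Ts_k\le S_t+\frac{|N_t|}{18}+\frac{\rho G_t}{48}-\frac{X_t}4+8\rho^2 .
\]
\end{claim}

\begin{proof}
For an epoch $I$ of level $j$, truncated at time $t$, let $Z_I=\sum_{k\in I}s_k$. The steps have unit length, so $\|Z_I\|^2=\sum_{k\in I}(2z_j^Ts_k+1)$, where $z_j$ has its value just before step $k$. Hence
\[
\sum_{k\in I}(e_j-2\tilde\mu_jz_j)^Ts_k=\tilde\mu_j|I|+c_I,\qquad c_I:=e_j^TZ_I-\tilde\mu_j\|Z_I\|^2 .
\]
By \eqref{eq:weights}, the terms $\tilde\mu_j|I|$ sum to at most $|N_t|/18$. We also have
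\begin{equation}\label{eq:cI}
c_I\le\tfrac18\mu_j4^j-\tfrac12\mu_j\|Z_I\|^2 .
\end{equation}
For $j<J$ this follows from $e_j^TZ_I-\frac12\mu_j\|Z_I\|^2\le\|e_j\|^2/(2\mu_j)$. For $j=J$ it follows from
\[
e_J^TZ_I-\tfrac1{32}\|Z_I\|^2\le8\|e_J\|^2\le2^{15}\mu^24^J=\tfrac18\mu4^J .
\]

A reset of order $j$, other than the first reset, closes one epoch at each level $0,\dots,j$. Let $I$ be the one at level $j$. If $j\ge1$, let $G_I$ be the total length of the large gradient steps between the start of $I$ and this reset. The iterate has moved by more than $2^j$, so $\|Z_I\|\ge2^j-G_I$. If $j=0$, then $I$ is a single step, and the same inequality holds with $G_I:=0$. In both cases $\|Z_I\|^2\ge4^j-2^{j+1}G_I$. By \eqref{eq:cI} and \eqref{eq:weights}, the epochs closed by this reset contribute at most
\[
\tfrac14\mu_j4^j-\tfrac12\mu_j(4^j-2^{j+1}G_I)\le-\tfrac14\mu_j4^j+\mu2^jG_I
\]
to the sum of all $c_I$. At each level, the $G_I$ sum to at most $G_t$. Moreover $\sum_{j=1}^J\mu2^j\le\rho/48$. So all closed epochs together contribute at most $\rho G_t/48-X_t/4$.

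At most one epoch per level is still open. These contribute at most $\mu4^J/4\le8\rho^2$ if $J\ge1$, and at most $8\|e_J\|^2\le\rho^2$ if $J=0$. The claim now follows from \eqref{eq:split}.
\end{proof}

To bound $S_t$ we use the following inequality.

\begin{fact}[Ville \cite{Vil}]
A nonnegative supermartingale with initial value $1$ ever reaches $1/\delta$ with probability at most $\delta$.
\end{fact}

\begin{claim}\label{cl:mart}
With probability at least $1-\delta$, we have $S_t\le|N_t|/18+9W^2\log(1/\delta)$ for all $t$. If $W=0$, then $S_t\le0$ always.
\end{claim}

\begin{proof}
The case $W=0$ follows from the choice of $\sigma_k$. Otherwise, conditionally on everything that precedes the draw of $\sigma_k$,
\[
\E\, e^{\beta\sigma_k(v_k+\bar w_k)^Tp_k}=\frac{\cosh(\beta\bar w_k^Tp_k)}{\cosh(\beta v_k^Tp_k)}\le e^{\beta^2W^2/2}=e^{\beta/18}.
\]
So $\exp(\beta(S_t-|N_t|/18))$, held constant after termination, is a supermartingale. Apply Ville's inequality.
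\end{proof}

Sum Lemma~\ref{lem:step} over the first $t$ steps and insert both claims. The terms in $G_t$ cancel. On the event of Claim~\ref{cl:mart}, every $t$ that the algorithm reaches satisfies
\begin{equation}\label{eq:total}
\frac{\zeta}{2400}(t-|N_t|)+\frac4{45}|N_t|+\frac{X_t}4\le\Phi(x_0)-\inf f+8\rho^2+9W^2\log\frac1\delta .
\end{equation}
In particular the algorithm stops. Since $\mu_j^22^j\ge\mu^2$, we have $q_j\le2^{j+4}/\mu_j\le16\mu^{-2}\mu_j4^j$. The resets therefore use $O(X_t)$ calls. The total number of calls is at most one plus $O(1/\zeta)$ times the right side of \eqref{eq:total}.

If $W>0$, then $J\ge1$, so $\zeta$ is bounded below by an absolute constant. In that case $W\le\eta2^{J-K+2}$ gives $W^2=O(e^{-c/\eta}\rho^2)$. In all cases $\rho^2/\zeta=O(1+\rho^2)$. Undoing the normalization yields \eqref{eq:main}.

Finally, $W=0$ if $J=0$ or $K>J$. Since $J=O(\log(2+\rho))$, this proves (ii).
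\end{proof}

\section{A nearly matching lower bound}\label{sec:lower}

In this section an algorithm may query arbitrary points and may return a point it has not queried.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_\star$ with the following property. Let $\eta\in(0,2/9]$, $0<\delta\le e^{-16}$ and $Q=(\log\log(1/\delta))^{C_\star/\eta}$. Suppose that
\[
\min\{\rho^2,\,L/\epsH\}\ge Q,\qquad \Delta\ge C_\star\epsg^2/\epsH .
\]
Then there is a dimension $d$ in which the following holds. Consider a randomized algorithm that makes at most $n$ calls. Suppose it returns an acceptable point with probability at least $1-\delta$ whenever Assumptions~\ref{as:f} and~\ref{as:o} hold and $\nabla f$ is $L$-Lipschitz. Then
\[
n\ge\max\left\{\frac{M^2\Delta}{C_\star\epsH^3},\ \frac{\rho^2}{Q}\log\frac1\delta\right\}.
\]
\end{theorem}

\begin{cor}[When randomness is needed]\label{cor:det}
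Fix $a\in(\frac12,2)$. Let $L=M=\Delta=1$, $\epsg=\epsilon$ and $\epsH=\epsilon^a$. There are $c_a,C_a>0$ such that, for all small $\epsilon$:
\begin{enumerate}
\item[(i)] If $\eta\le c_a/\log(1/\epsilon)$, a deterministic algorithm finds an acceptable point in $O(\epsilon^{-3a})$ calls.
\item[(ii)] If $\eta\ge C_a/\log(1/\epsilon)$, every deterministic algorithm needs at least $\exp(\epsilon^{-c_a\eta})$ calls in the worst case.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), use Theorem~\ref{thm:upper}(ii), with $\rho^2\le\epsilon^{-3a}$ and $\|\nabla f(x_0)\|^2\le2L\Delta$. For (ii), note that a correct deterministic algorithm meets the requirement of Theorem~\ref{thm:lower} for every $\delta$. Choose $\delta$ so that $Q=\epsilon^{-\min\{4a-2,\,a\}}$. Then $\delta\le e^{-16}$ if $C_a$ is large, and $n\ge\log(1/\delta)=\exp(Q^{\eta/C_\star})$.
\end{proof}

The bound in (ii) is superpolynomial once $\eta$ exceeds a large multiple of $\log\log(1/\epsilon)/\log(1/\epsilon)$. So the accuracy required in Theorem~\ref{thm:upper}(ii) is necessary up to a doubly logarithmic factor.

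The construction has three parts. The first is a binary tree of saddles, in which each node takes about $\tau$ calls to pass. The second is a tilt, concealed by the oracle errors, that cancels the descent along every explored branch. The third couples two trees, so that reaching the bottom of one is of no use.

Throughout, $N$ and $\tau$ are positive integers, $C_0$ is a large absolute integer chosen later, and
\[
q=\lceil\log_2N\rceil+1,\quad b=(q+2)^2,\quad h=\lceil C_0/\eta\rceil,\quad m=C_0qb^h,\quad R=\sqrt m .
\]
Constants denoted $C$ do not depend on $C_0$. Fix a nondecreasing $C^\infty$ function $\psi:\R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and satisfies $\psi(t)+\psi(1-t)=1$.

\subsection{A tree of saddles}

Let $\ell(t)=-t^2(1-\psi(|t|-2))\in[-9,0]$. Define a gate $\gamma$ by $\gamma(1)=0$, $\gamma(\infty)=1$ and
\[
\gamma'(t)\ \propto\ \psi(t-1)\big(1-\psi(4m(t-2))\big).
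\]
It is nondecreasing, vanishes exactly on $(-\infty,1]$, and is convex on $(-\infty,2]$. It satisfies $\gamma(2)\ge1-\frac1{2m}$, and its first three derivatives are $O(m^2)$.

For $y\in\R^\tau$ and $\xi\in\R$, write $\gamma_0=1$ and $\gamma_i=\gamma(\sqrt\tau|y_i|)$. Put
\[
\Gamma(y)=\frac1\tau\sum_{i=1}^\tau\gamma_{i-1}\,\ell(\sqrt\tau y_i),\qquad
U(y,\xi)=\Gamma(y)+\gamma\Big(\frac4\tau\sum_{i=1}^\tau\gamma_i\Big)\ell(\xi)\ \in[-18,0].
\]
\emph{Nodes} are strings $v$ over $\{\pm1\}$ of length less than $m$, and edges have the form $(v,v\sigma)$. Each node has its own variables $(y_v,\xi_v)$. Together these form a vector $u\in\R^{\cI}$. Let $G_v(u)$ be the product of $\gamma(\sigma\xi_{v'})$ over the edges $(v',v'\sigma)$ from the root to $v$, and define
\[
A(u)=\sum_vG_v(u)\,U(y_v,\xi_v).
\]
Call $v$ \emph{active} if $G_v(u)>0$. The active nodes form a path from the root, so $-18m\le A\le0$. The term of an inactive node vanishes at $u$ together with all its derivatives.

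\begin{lemma}\label{lem:A}
The first two derivatives of $A$ are bounded by $m^C$, and the third by $m^C\sqrt\tau$. If $\|u\|<2R$, then $\partial_i^2A(u)\le-\frac12$ for some $i\in\cI$.
\end{lemma}

\begin{proof}
For $p\le3$, the $p$-th derivatives of $\Gamma$ and of $\frac4\tau\sum\gamma_i$ along a unit vector $e$ are at most $Cm^2\tau^{p/2-1}\sum_i|e_i|^p$. This is $O(m^2)$ for $p=1,2$ and $O(m^2\sqrt\tau)$ for $p=3$. There are at most $m$ active terms, each with at most $m$ factors. The chain and product rules now give the first assertion.

Next we show that, when $|\xi|<2$, some pure second partial derivative of $U$ is at most $-1$. If $\frac4\tau\sum\gamma_i\ge2$, the variable $\xi$ works. Otherwise some $i$ has $\sqrt\tau|y_i|<2$. Take the first such $i$, so that $\gamma_{i-1}\ge\frac12$. The $i$-th term of $\Gamma$ has second derivative at most $-1$ in $y_i$. Every other term involving $y_i$ is a locally convex function of $y_i$ times a nonpositive factor.

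Now let $\|u\|^2<4m$. Start at the root and follow the sign of $\xi_v$ for as long as $|\xi_v|\ge2$. The norm bound forces this walk to reach a node $v$ with $|\xi_v|<2$. There $G_v\ge(1-\frac1{2m})^m\ge\frac12$. The terms of the descendants of $v$ are independent of $y_v$ and locally concave in $\xi_v$. The preceding paragraph completes the proof.
\end{proof}

\subsection{A concealed tilt}

A \emph{tree} is a set $T$ of at most $N$ nodes that contains the root and is closed under taking parents. Recording two bits per node shows that there are at most $4^N$ trees.

At each node with a child in $T$, call the edge to the child with the larger subtree in $T$ \emph{heavy}, breaking ties by a fixed rule. The other edges of $T$ are \emph{light}. Crossing a light edge at least halves the subtree, so a downward path has at most $q-1$ light edges.

A \emph{block of level $j\in\{1,\dots,h\}$} is a downward path $B$ of $|B|=b^j$ edges whose top node has depth divisible by $b^j$. Let $\cB(T)$ be the set of blocks that consist of heavy edges of $T$. Define unit vectors $w_B$ and the tilt $P_T$ by
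\[
w_B^Tu=|B|^{-1/2}\sum_{(v,v\sigma)\in B}\sigma\xi_v,\qquad
P_T(u)=\frac{18}h\sum_{B\in\cB(T)}|B|\,\psi\big(|B|^{-1/2}w_B^Tu\big).
\]
A node has at most one parent and at most one heavy child. Hence two distinct blocks of $\cB(T)$ are either nested or have vectors with disjoint supports. In particular, the vectors of one level are orthonormal.

\begin{lemma}\label{lem:P}
Let $T\subseteq T'$ be trees.
\begin{enumerate}
\item[(i)] We have $0\le P_T(u)\le C\|u\|^2$, $\|\nabla P_T(u)\|\le C\|u\|$ and $u^T\nabla P_T(u)\ge0$. The second and third derivatives of $P_T$ are bounded by $C$, and $|\partial_i^2P_T|\le C/h$ for each $i\in\cI$.
\item[(ii)] If the active nodes of $u$ lie in $T$, then $A(u)+P_T(u)\ge-36R^2/C_0$.
\item[(iii)] If $\xi_v=0$ for all $v\notin T$, then $\|\nabla^p(P_T-P_{T'})(u)\|\le C\|u\|^{2-p}/h$ for $p=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Hessian is $\frac{18}h\sum_B\psi''(\cdot)\,w_Bw_B^T$. By orthonormality, each level contributes at most $C/h$ to the norms of the second and third derivatives. Level $j$ contributes at most $Cb^{-j}/h$ to a diagonal entry. The other assertions follow from $P_T(0)=0$, $\nabla P_T(0)=0$, $\psi\ge0$ and $t\psi'(t)\ge0$.

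(ii) Let the active path have $l$ edges, so that $A(u)\ge-18(l+1)$. At level $j$, this path contains at least $l/b^j-q$ blocks of $\cB(T)$. Every edge of the path has $\sigma\xi_v>1$, so $\psi=1$ for these blocks. Thus $P_T(u)\ge18(l-qb^h)$, and $A+P_T\ge-36qb^h=-36R^2/C_0$.

(iii) If the top node of $B$ is outside $T$, then $w_B^Tu=0$, and $B$ contributes nothing to the Hessian. So only two families matter:
\[
\cD_1=\cB(T)\setminus\cB(T'),\qquad \cD_2=\{B\in\cB(T')\setminus\cB(T):\ \text{the top node of $B$ is in $T$}\}.
\]
Each member of $\cD_1$ contains a light edge of $T'$. Each member of $\cD_2$ contains a light edge of $T$ or an edge that leaves $T$. In either case, a downward path has at most $q$ edges of the stated kinds.

Within either family, therefore, a block contains at most $q$ members of each lower level. It also lies in at most one member of each higher level. Nested blocks whose levels differ by $i$ have $w_B^Tw_{B'}=b^{-i/2}$. So the Gram matrix of either family is nonnegative, with row sums at most
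\[
1+(q+1)\sum_{i\ge1}(q+2)^{-i}=2 .
\]
Hence $\|\sum_{B\in\cD_i}w_Bw_B^T\|\le2$ for $i=1,2$, which proves the case $p=2$. The other cases follow by integrating along the segment from $0$ to $u$.
\end{proof}

\subsection{Coupling two trees}

Define smooth, nonnegative, $6$-periodic functions by the following formulas on $[0,6]$:
\[
\alpha_1(t)=1-\psi(t-3)+\psi(t-5),\quad \alpha_2(t)=1-\psi(t-3)+\psi(t-4),\quad \omega(t)=5-t+6\psi(t-4).
\]
Let $\pi:\cI\to\{1,\dots,D\}$ be an injection. For $x\in\R^D$ and $z\in\R$, write $u=(x_{\pi(i)})_{i\in\cI}$, $r=\|x\|/R$ and $t=z/R$. Put
\begin{align*}
F_{T,\pi}(x,z)={}&\big(1-\psi(r-3)\big)\big[\alpha_1(t)A(u)+\alpha_2(t)P_T(u)\big]\\
&+R^2\big[\kappa r^2+C_1r^2\psi(r-2)+\kappa\,\omega(t)\psi(r-1)\big].
\end{align*}
Here $C_1$ is a large absolute constant and $\kappa\le\frac14$ is a small one. Both are fixed before $C_0$. The hard function on $\R^{2D+1}$ is
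\[
F(x^1,x^2,z)=F_{T_1,\pi_1}(x^1,z)+F_{T_2,\pi_2}(x^2,z+3R).
\]
The starting point is the origin. We have $F(0)=0$ and $F\ge-36R^2$. By Lemmas~\ref{lem:A} and~\ref{lem:P}(i), the second derivative of $F$ is bounded by $m^C$ and the third by $m^C\sqrt\tau$.

\begin{lemma}\label{lem:bad}
Suppose that, in each of the two summands, either $r\ge4$ or the active nodes of $u$ lie in that summand's tree. Then
\begin{equation}\label{eq:bad}
\|\nabla F\|\ge2\kappa^2R\qquad\text{or}\qquad\lambda_{\min}(\nabla^2F)\le-\tfrac14 .
\end{equation}
\end{lemma}

\begin{proof}
Read $t$ modulo $6$. One summand has $t\in[0,3]$, where $\alpha_1=\alpha_2=1$ and $\omega'=-1$. If it has $r<2$, then Lemmas~\ref{lem:A} and~\ref{lem:P}(i) give a coordinate with second derivative at most $-\frac12+C/h+C\kappa\le-\frac14$. So assume it has $r\ge2$. Its derivative in $z$ is then exactly $-\kappa R$.

From now on $t$ and $r$ refer to the other summand. There are three cases.

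\emph{Case $t\notin[4,5]$.} Here $\omega'=-1$. The expression $\alpha_1'A+\alpha_2'P_T$ vanishes on $[0,3]$ and equals $\alpha_1'A\le0$ on $[5,6]$. On $[3,4]$ it equals $-\psi'(t-3)(A+P_T)$, which is at most $CR^2/C_0$ when $r<4$, by Lemma~\ref{lem:P}(ii). So the derivative of this summand in $z$ is at most $CR/C_0\le\kappa R/2$.

\emph{Case $t\in[4,5]$ and $r\le\kappa$.} The derivative of this summand in $z$ is $\alpha_2'P_T/R\le C\kappa^2R\le\kappa R/2$.

In these two cases $\partial_zF\le-\kappa R/2\le-2\kappa^2R$.

\emph{Case $t\in[4,5]$ and $r>\kappa$.} Here $\alpha_1=0$. Differentiate in the direction $x/\|x\|$. The term $\kappa R^2r^2$ contributes at least $2\kappa^2R$. By Lemma~\ref{lem:P}(i), the only negative contribution is $-\psi'(r-3)\alpha_2P_T/R$. It is at least $-CR$ and occurs only for $r\in[3,4]$, where the term with $C_1$ outweighs it.
\end{proof}

\subsection{The oracle and the failure probability}

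\begin{lemma}\label{lem:fail}
Let $n+1\le(N-1)\tau/8$, and let $D$ be large enough. For every randomized algorithm making $n$ calls, there are $T_1,T_2,\pi_1,\pi_2$ and an oracle for $F$ with the following properties. The gradient errors are at most $\kappa^2R/3$, the Hessian errors are at most $\eta/8$, and the output satisfies \eqref{eq:bad} with probability at least $\frac12 16^{-N}$.
\end{lemma}

\begin{proof}
Treat the output as one more query. Draw $\pi_1$ and $\pi_2$ independently and uniformly. We first run the algorithm against a simulation that does not refer to any fixed pair of trees.

\emph{The simulation.} For each summand keep counters $c_v$, initially zero. The variable $y_{v,i}$ is \emph{exposed} if $i\le c_v$, and $\xi_v$ is exposed if $c_v>\tau/4$. At a query, let $\bar u$ be $u$ with its unexposed entries replaced by zero. Increase $c_v$ by one for every node that is active at $\bar u$, and let $T=\{v:c_v\ge1\}$. Answer with the chain-rule formulas for the gradient and Hessian of $F_{T,\pi}$ at the query, except that $A$, $P_T$ and their derivatives are evaluated at $\bar u$.

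\emph{The set $T$ is a tree.} Ancestors of active nodes are active. At each query, only the last active node can have $\xi_v$ unexposed. Hence at most $4(n+1)/\tau$ nodes ever have $\xi_v$ exposed. Every nonroot node of $T$ is a child of one of them, so $|T|\le1+8(n+1)/\tau\le N$.

\emph{Unexposed entries are small.} The derivatives of $A$ and $P_T$ at $\bar u$ involve only variables that are exposed after the update. Indeed, $U$ is locally independent of $y_i$ when $i\ge2$ and $y_{i-1}=y_i=0$. Its term in $\xi$ vanishes with all derivatives when at most $\tau/4$ entries of $y$ are nonzero. The active $G_v$ and the function $P_T$ involve only those $\xi_{v'}$ for which $v'$ has a child in $T$, and these are exposed.

Thus the answers depend on $\pi$ only through its values on exposed variables. Given these values and the algorithm's coins, the other values are uniform among the unused coordinates. For a query with $r\le4$, it follows that
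\[
\E\|u-\bar u\|^2\le16R^2|\cI|/(D-|\cI|).
\]
Fix $\varepsilon\in(0,1)$. For large $D$, Markov's inequality and a union bound show that, with probability at least $\frac12$, we have $\|u-\bar u\|\le\varepsilon$ for every query and every summand with $r\le4$. Call this event $\mathcal G$.

\emph{Fixing the function.} There are at most $16^N$ pairs of trees. So for some pair $(T_1,T_2)$, the event $\mathcal G'$ that $\mathcal G$ holds and the simulation ends with this pair has probability at least $\frac1216^{-N}$. By averaging, this remains true for some fixed $\pi_1,\pi_2$. These choices define $F$.

On $\mathcal G'$, each intermediate tree is contained in the corresponding final tree, and $\bar u$ has $\xi_v=0$ outside the intermediate tree. For $r\ge4$ the simulated derivatives of a summand are exact. For $r<4$ we apply Lemma~\ref{lem:P}(iii), noting that the $p$-th derivative of $(1-\psi(r-3))\alpha_2(t)$ is $O(R^{-p})$. Replacing the intermediate tree by the final one then changes the simulated gradient by at most $CR/h$ and the simulated Hessian by at most $C/h$. Replacing $\bar u$ by $u$ changes them by at most $m^C\sqrt\tau\,\varepsilon$. Take $C_0$ large and then $\varepsilon$ small. On $\mathcal G'$, all simulated answers then meet the stated error bounds.

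Define the oracle to return the simulated answer when it meets these bounds, and the exact derivatives otherwise. On $\mathcal G'$, the real and simulated runs coincide. Since $\varepsilon<1$, the vectors $u$ and $\bar u$ have the same active nodes whenever $r\le4$, and these nodes lie in the final tree. So Lemma~\ref{lem:bad} applies to the output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=\lfloor\frac14\log(1/\delta)\rfloor\ge4$. Then $\frac1216^{-N}>\delta$ and $m\le(\log\log(1/\delta))^{O(1/\eta)}$. Put
\[
f(x)=8\epsH s^2F(x/s),\qquad s=\frac{\epsg}{8\kappa^2R\,\epsH}.
\]
The errors in Lemma~\ref{lem:fail} become $\epsg/3$ and $\eta\epsH$. Condition \eqref{eq:bad} becomes $\|\nabla f\|\ge2\epsg$ or $\lambda_{\min}(\nabla^2f)\le-2\epsH$, so a point satisfying it is not acceptable.

The initial gap is at most $5\kappa^{-4}\epsg^2/\epsH$. For an absolute constant $C_2$, the Lipschitz constants of the gradient and Hessian are at most $m^{C_2}\epsH$ and $m^{C_2}\sqrt\tau M/\rho$. Choose $\tau=\lfloor\rho^2/m^{2C_2}\rfloor$. For large $C_\star$, the hypotheses ensure that $\tau\ge1$ and that $f$ obeys the bounds $\Delta$, $L$ and $M$. Lemma~\ref{lem:fail} now forces $n+1>(N-1)\tau/8$. This gives $n\ge\rho^2\log(1/\delta)/Q$.

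For the other bound we use the chain alone. Take the gate with $m=1$, let $R$ be a free large parameter, and set
\[
F(x)=\big(1-\psi(\|x\|/R-3)\big)\Gamma(y)+\tfrac18\|x\|^2,\qquad y_i=x_{\pi(i)}.
\]
The gap is at most $9$, the second derivative is $O(1)$, and the third is $O(\sqrt\tau)$. If $\|x\|\ge3R$, then $\|\nabla F\|\ge R/2$. If $\|x\|<3R$ and $|y_\tau|<2/\sqrt\tau$, the proof of Lemma~\ref{lem:A} gives $\lambda_{\min}(\nabla^2F)\le-\frac34$.

Run the simulation with one new entry of $y$ exposed per query. No tree has to be fixed. So if $n<\tau$, the output falls into one of these two cases with probability at least $\frac12$. Rescale to $f(x)=2\epsH s^2F(x/s)$, with $s^2=\Delta/(18\epsH)$, $\tau=\lfloor cM^2\Delta/\epsH^3\rfloor$ and $R\ge2\epsg/(\epsH s)$. Then $f$ obeys the bounds $\Delta$, $L$ and $M$, and neither case is acceptable. Hence $n\ge\tau$. The rounding is harmless because $M^2\Delta/\epsH^3\ge C_\star\rho^2\ge C_\star$.
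\end{proof}

\section{Comparison with previous results}\label{sec:compare}

In the setting of \cite{LW} we have $\epsH\le L$ and $\|\nabla f(x_0)\|^2\le2L\Delta$. So, up to absolute constants, \eqref{eq:main} never exceeds \eqref{eq:LW}. It replaces $L$ by $\epsH$ in the leading term and removes $\rho L/\epsH$ from the coefficient of $\log(1/\delta)$. The table gives both bounds for $L=M=\Delta=1$, $\epsg=\epsilon$ and $\eta=2/9$, omitting the extra logarithms in \eqref{eq:LW}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
$\epsH$ & Li and Wright & Theorem~\ref{thm:upper}\\\hline
$\epsilon^{1/2}$ & $\epsilon^{-2}+\epsilon^{-1/2}\log(1/\delta)$ & $\epsilon^{-3/2}+\log(1/\delta)$\\
$\epsilon^{3/5}$ & $\epsilon^{-2}+\epsilon^{-4/5}\log(1/\delta)$ & $\epsilon^{-9/5}+\epsilon^{-2/5}\log(1/\delta)$\\
$\epsilon^{2/3}$ & $\epsilon^{-2}+\epsilon^{-1}\log(1/\delta)$ & $\epsilon^{-2}+\epsilon^{-2/3}\log(1/\delta)$
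\end{tabular}
\end{center}

The first row has the rate of exact cubic regularization. In the other two rows, within the range of Theorem~\ref{thm:lower}, the first term is optimal and the second is optimal up to a power of $\log\log(1/\delta)$.

The method of Yao et al.\ \cite{Yao} reads the sense of a step from $g_k$. It requires gradient errors of order $\epsH^2/M=\epsg/\rho$; see \cite[Section~3]{LW}. Theorem~\ref{thm:upper}(ii) also chooses senses deterministically, but tolerates gradient errors larger by a factor of order $\rho$. In exchange it needs Hessians that are more accurate by a factor of order $\log\rho$. Corollary~\ref{cor:det} shows that nearly all of this factor is unavoidable.

Our results have limitations. They count oracle calls. An iteration of Algorithm~1 uses an eigenvector computation and possibly a linear solve, and we claim no improvement in Hessian-vector products. The constants are large and have not been optimized. The lower bound uses very high dimension and an oracle that depends on past queries. We make no optimality claim for $\rho<1$.

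\section{Conclusion}

When the curvature tolerance is well below $\sqrt{M\epsg}$ and $\eta$ is fixed, the high-probability complexity of the Li--Wright model is $M^2\Delta/\epsH^3+\rho^2\log(1/\delta)$. This holds in the range of Theorem~\ref{thm:lower}, up to constants, an additive logarithm, and a power of $\log\log(1/\delta)$ in the second term. Randomness is essential at fixed relative Hessian accuracy, and one further logarithmic factor of accuracy makes it unnecessary. It remains open to close the doubly logarithmic gap in that threshold.

\begin{thebibliography}{99}
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
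\bibitem{BBD} A. S. Berahas, R. Bollapragada and W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. \emph{J. Complexity} 28, 2012.
\bibitem{DJSB} R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
\bibitem{GJT} S. Gratton, S. Jerad and Ph. L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. arXiv:2407.08018, 2024.
\bibitem{Kor} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
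\bibitem{LW} S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.
\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem{Spe} J. Spencer. Balancing games. \emph{J. Combin. Theory Ser. B} 23, 1977.
\bibitem{Tri} N. Tripuraneni, M. Stern, C. Jin, J. Regier and M. I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. NeurIPS, 2018.
\bibitem{Vil} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{Yao} Z. Yao, P. Xu, F. Roosta, S. J. Wright and M. W. Mahoney. Inexact Newton-CG algorithms with complexity guarantees. \emph{IMA J. Numer. Anal.} 43, 2023.
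\bibitem{ZXG} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Zhu} H. Zhu. OFF Newton-type methods for unconstrained optimization with inexact derivatives. arXiv:2512.06825, 2025.
\end{thebibliography}
\end{document}
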